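# Error thresholds of topological CSS codes: uncomputability in eight dimensions and a decodable paramagnet in three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of a topological code is usually found by extrapolating the coherent information of finite systems, or by locating the ordering transition of a random statistical mechanical (SM) model. We show that neither method works for all translation-invariant Calderbank-Shor-Steane (CSS) codes, and that no algorithm can replace them. We consider independent bit and phase flips of equal rate, perfect syndromes, and periodic cubic lattices of size $L$, and we fix any rational $0<\delta<0.11$. In eight dimensions it is undecidable whether the threshold is at least 11% or at most $\delta$, when $L\to\infty$ through all integers or through powers of two. This holds even for codes that differ from the toric code only by ancillas and a finite-depth local CNOT circuit. In three dimensions we give a code of the same kind whose threshold is at least 11% for odd $L$ and at most $\delta$ for even $L$. Its bit-flip SM model is paramagnetic at all rates between $\delta$ and $1/2$. Both results come from a formula for the coherent information of these codes as the rank of a map between cohomology groups, valid up to exponentially small terms at rates between $\delta$ and 11%.

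## I. Introduction

A translation-invariant CSS code [1] is specified by finitely many stabilizers in one unit cell. Its error threshold is the noise rate below which large copies of the code can be decoded reliably. Since the work of Dennis, Kitaev, Landahl and Preskill [2], thresholds have been computed by mapping the decoding problem to a disordered spin model on the Nishimori line [3] and finding where that model orders [4–6].

Coherent information gives a description of the same transition that does not refer to a decoder [7, 8], and its finite-size crossings give accurate estimates for familiar codes [9]. Niwa and Lee [10] evaluated it for every CSS code under Pauli noise in terms of SM partition functions. They also compared the thresholds defined by decoding, by coherent information and by relative entropy. Their formula is exact at each finite size. It leaves open whether the thermodynamic limit is determined by the bulk SM model, and whether that limit can be computed at all.

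The simplest picture is known to need changes in hyperbolic geometry [11], and there is evidence for intermediate critical phases for qudits [12] and for coherent noise [13]. Ref. [14] stresses that identifying a threshold with a bulk singularity requires further input. On the computational side, optimal decoding of a finite stabilizer code is #P-hard [15]. Spectral gaps and phase diagrams of general local Hamiltonians are uncomputable [16], and Ref. [17] gives an undecidability result for storage in a fixed noisy circuit, with the noise rate as input. We know of no earlier uncomputability result for the threshold of a stabilizer code under independent Pauli noise.

Here we prove two results for independent bit and phase flips with perfect syndromes on periodic lattices of size $L$.

- **The threshold is uncomputable** (Theorem 3). From a counter machine we construct an eight-dimensional CSS code whose threshold is at least 11% if the machine runs forever, and at most a prescribed $\delta$ if it halts. The limit may be taken over all $L$ or over powers of two. The result covers all three thresholds of Ref. [10].
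- **The threshold is not a bulk quantity** (Theorem 2). One three-dimensional code has threshold at least 11% for odd $L$ and at most $\delta$ for even $L$. For odd $L$ it is decodable at rates where its SM model is paramagnetic.

All of these codes are toric codes up to ancillas and a finite-depth local circuit. The effects are therefore different from the known dependence of the number of logical qubits on $L$ [18, 19], since here that number is constant.

The mechanism is as follows. We attach an auxiliary code to the toric code through a chain map. The auxiliary code is well protected, while the toric-code qubits are almost erased. A logical bit then survives exactly when the auxiliary code can see it, which is a question of linear algebra on the torus. When $L$ is a power of two, the identity $x^L+1=(x+1)^L$ turns each periodic direction into a segment with two ends. These ends let linear equations test whether a counter is zero.

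Several ingredients are borrowed. We use Haah's polynomial formalism [18], mapping cones and homological products of codes [20], the cleaning argument [21], cluster counting [2, 22], and an elementary form of information percolation [23]. Storing a bounded counter together with its complement is due to Lipton, and Mayr and Meyer used it to encode machines in polynomial ideals [24].

Section II introduces local chain complexes, and Section III defines the noise and the thresholds. Section IV computes the coherent information and derives the two results. Section V discusses their scope. Two standard estimates are proved in the appendices.

## II. Background

Let $R=\mathbb F_2[x_1^{\pm1},\dots,x_D^{\pm1}]$ and $y_i=1+x_i$. A vector in $R^m$ is a finitely supported binary configuration on $\mathbb Z^D$ with $m$ bits per site, and $x_i$ is a unit translation. A matrix over $R$ is a translation-invariant binary matrix of finite range, and $T$ as a superscript denotes the transpose of that binary matrix. Replacing $R$ by $R_L=R/(x_1^L-1,\dots,x_D^L-1)$ places the system on the torus of size $L$. Distances are measured in the $\ell^\infty$ norm.

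A *local complex* $V$ is a finite sequence of modules $V^j=R^{m_j}$ with matrices $d:V^j\to V^{j+1}$ satisfying $d^2=0$. It is *exact* in degree $j$ if $\ker d=\operatorname{im}d$ in $V^j$. It is *coexact* in degree $j$ if $\ker d^T=\operatorname{im}d^T$ in $V^j$. Both notions concern finitely supported vectors on the infinite lattice. We write $H^j(V_L)$ for the cohomology on the torus. A *chain map* is a family of matrices $f$ over $R$ that preserves degrees and satisfies $fd=df$.

The cubical complex $C$ has a generator $e_S$ in degree $|S|$ for each $S\subseteq\{1,\dots,D\}$, with

$$de_S=\sum_{i\notin S}y_i\,e_{S\cup\{i\}}. \tag{1}$$

It is the tensor product of $D$ one-dimensional complexes, each given by multiplication by $1+x$. On the infinite line this map and its transpose are injective. By the Künneth formula, $C$ is exact in degrees below $D$ and coexact in degrees above $0$.

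On the torus, $H^j(C_L)$ has the basis

$$\omega_S=\prod_{i\notin S}\left(1+x_i+\dots+x_i^{L-1}\right)e_S,\qquad |S|=j. \tag{2}$$

The *period* $\operatorname{per}_S$ sums the $e_S$ component of a vector over the coordinate plane through the origin spanned by $S$. Periods vanish on coboundaries, and they form the basis dual to (2).

For $0<n<D$, the toric code places qubits on $C^n$, with $H_x^T=d:C^{n-1}\to C^n$ and $H_z=d:C^n\to C^{n+1}$. Its logical $X$ operators form the group $H^n(C_L)$. It has $k=\binom Dn$ logical qubits and distance $L^{\min(n,D-n)}$.

## III. Setup

Each physical qubit independently suffers a bit flip with probability $p\le1/2$, and independently a phase flip with the same probability. A bit-flip error $E$ has a syndrome $\mathbf b$ and changes the logical $Z$ parities by $\mathbf k_z\in\mathbb F_2^k$. Let $P_{\mathbf b,\mathbf k_z}$ be their joint distribution, and define $(\mathbf a,\mathbf k_x)$ in the same way for phase flips. In terms of conditional Shannon entropies, the formula of Ref. [10] for the coherent information is

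$$I_c=k\log2-H(\mathbf k_z|\mathbf b)-H(\mathbf k_x|\mathbf a). \tag{3}$$

Let $P^{\rm suc}$ be the success probability of the maximum-likelihood decoder. The relative entropy between two decohered logical basis states that differ by $\kappa\ne0$ is the averaged domain-wall free energy [10],

$$\langle\Delta F_\kappa\rangle=\sum_{\mathbf b,\mathbf k_z}P_{\mathbf b,\mathbf k_z}\log\frac{P_{\mathbf b,\mathbf k_z}}{P_{\mathbf b,\mathbf k_z+\kappa}}. \tag{4}$$

Along a sequence of sizes $L\to\infty$, we define $p_{\rm th}^{\rm opt}$, $p_{\rm th}^{\rm coh}$ and $p_{\rm th}^{\rm rel}$ as the suprema of the rates at which, respectively,

$$P^{\rm suc}\to1,\qquad k\log2-I_c\to0,\qquad \min_{\kappa\ne0}\langle\Delta F_\kappa\rangle\to\infty .$$

The model SM$_x$ has one Ising spin for each $X$-type generator. For quenched disorder $E$, a binary spin configuration $\tau$ has weight proportional to the probability of the error $E+H_x^T\tau$. We denote its thermal average by $\langle\cdot\rangle_E$. Its symmetry group is $\ker H_x^T$.

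## IV. Results

### A. From a chain map to a CSS code

Fix $0<n<D$ and a rational $\delta\in(0,0.11)$. Call a chain map $f:C\to V$ *admissible* if $V$ is exact in degree $n$ and coexact in degree $n-1$. Set

$$\mathcal N_L=\ker\left[f_*:H^n(C_L)\to H^n(V_L)\right],\qquad \chi_L=\dim\mathcal N_L. \tag{5}$$

We build a code $Q(f,\delta)$ in two steps.

**Outer code.** Place qubits on $C^n\oplus V^{n-1}\oplus V^n$, and write a bit pattern as $(A,B,G)$. The $X$ generators are the columns of $M_x$, and the $Z$ generators are the rows of $M_z$, where

$$\begin{aligned}
M_x(\sigma,\alpha)&=(d\sigma,\ \alpha+f\sigma,\ d\alpha),\qquad \sigma\in C^{n-1},\ \alpha\in V^{n-1},\\
M_z(A,B,G)&=(dA,\ G+dB+fA).
\end{aligned} \tag{6}$$

We have $M_zM_x=0$ because $fd=df$.

The substitution $G\mapsto G+dB+fA$ is a translation-invariant local CNOT circuit of finite depth. It turns (6) into the toric code on $A$, with every $B$ qubit in $|+\rangle$ and every $G$ qubit in $|0\rangle$. The logical class of $(A,B,G)\in\ker M_z$ is therefore $[A]\in H^n(C_L)$, and we take $\mathbf k_z$ to be the periods of $A$.

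Taking $\alpha=d\lambda$ with $\lambda\in V^{n-2}$ gives stabilizers that act only on the $A$ and $B$ qubits:

$$M_0(\sigma,\lambda)=(d\sigma,\ f\sigma+d\lambda). \tag{7}$$

Call two outer qubits *adjacent* if their sites are within distance 2, or if they occur in a common row of one of the matrices

$$M_x^T,\qquad M_0^T,\qquad d:V^n\to V^{n+1}. \tag{8}$$

Let $\Delta$ be an integer bound on the degree of this graph, and put $\varepsilon=(12\Delta)^{-2}$.

**Inner codes.** Encode each $G$ qubit in a fixed CSS code with one logical qubit, whose logical bit-flip and phase-flip probabilities at $p=0.11$ are at most $\varepsilon$. Such a code exists and can be found by a finite search (Appendix B).

Encode each $A$ and $B$ qubit in the repetition code with stabilizers $X_1X_2,\dots,X_{r-1}X_r$. Choose $r$ odd and so large that majority voting on phase flips fails with probability at most $\varepsilon$ at $p=0.11$, and that

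$$(1-2\delta)^r\le\varepsilon. \tag{9}$$

We call the $A$ and $B$ qubits *weak*, because any single physical bit flip in one of their blocks flips the encoded qubit.

The concatenated code is $Q(f,\delta)$. It is computable from $f$ and $\delta$. Each inner encoder is a CNOT circuit with ancillas inside one unit cell. Hence, for every $L$, the code is a toric code up to ancillas and a finite-depth local CNOT circuit.

### B. Coherent information via cohomology

**Theorem 1.** Let $f$ be admissible. There are constants $K,\gamma>0$, computable from $f$ and $\delta$, such that $Q(f,\delta)$ has the following properties for every $L$.

(a) If $p\le0.11$, then
$$I_c\ge(k-\chi_L)\log2-Ke^{-\gamma L},\qquad P^{\rm suc}\ge2^{-\chi_L}-Ke^{-\gamma L}.$$

(b) If $\delta\le p\le1/2$, then
$$I_c\le(k-\chi_L)\log2+Ke^{-\gamma L},\qquad P^{\rm suc}\le2^{-\chi_L}+Ke^{-\gamma L},$$
and $\langle\Delta F_\kappa\rangle\le Ke^{-\gamma L}$ for all $\kappa\in\mathcal N_L$.

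(c) Along any sequence of sizes, all three thresholds are at least $0.11$ if $\chi_L=0$ eventually. All three are at most $\delta$ if $\chi_L>0$ infinitely often.

Thus, for $\delta\le p\le0.11$, the coherent information equals $\operatorname{rank}(f_*)\log2$ up to an exponentially small error.

Let $\rho\ge1$ bound the absolute values of the exponents in $d$ and $f$, and let $m$ be the number of outer qubits per site. A *cluster* of a vector is a connected component of its support. A connected set is *small* if it has fewer than $L/(8\rho)$ qubits. Put

$$\eta=2mL^D\,2^{-L/(8\rho)}.$$

Appendix A proves the following facts.

**Lemma 1.** Let $M$ be one of the matrices (8). Let $Y$ be a random set that contains each outer qubit independently with probability at most $\varepsilon$.

(i) A given qubit lies in a connected set of size at least $s$, with at least half its qubits in $Y$, with probability at most $2^{1-s}$. Hence, with probability at least $1-\eta$, every connected set with at least half its qubits in $Y$ is small.

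(ii) If $\hat v$ has minimum weight subject to $M\hat v=Mv$, then every cluster of $v+\hat v$ has at least half its qubits in the support of $v$.

(iii) Suppose $\ker M=\operatorname{im}M'$ on the infinite lattice, for a matrix $M'$ over $R$. Then on the torus, every vector in $\ker M$ whose clusters are all small lies in $\operatorname{im}M'$.

*Proof of Theorem 1.* A decoder can simulate extra noise, so $I_c$ and $P^{\rm suc}$ are nonincreasing in $p$. It suffices to prove (a) at $p=0.11$. We first decode the inner codes. This leaves independent errors on the outer qubits, with known outer syndrome.

*Step 1: phase flips are corrected.* Every outer qubit has phase-flip probability at most $\varepsilon$. The relevant matrices are

$$\begin{aligned}
M_x^T(z_A,z_B,z_G)&=(d^Tz_A+f^Tz_B,\ z_B+d^Tz_G),\\
M_z^T(u,w)&=(d^Tu+f^Tw,\ d^Tw,\ w).
\end{aligned}$$

Suppose $M_x^Tz=0$ on the infinite lattice. Then $z+M_z^T(0,z_G)=(z',0,0)$ with $d^Tz'=0$. Since $C$ is coexact in degree $n$, we have $z'=d^Tu$. Thus $\ker M_x^T=\operatorname{im}M_z^T$. By Lemma 1, minimum-weight decoding recovers $\mathbf k_x$ with probability at least $1-\eta$.

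*Step 2: bit flips are corrected modulo $\mathcal N_L$.* Let $(A,B,G)$ be the outer bit-flip error, with syndrome $s=dA$ and $t=G+dB+fA$. The decoder knows

$$dG=dt+fs.$$

Let $\hat G$ be a minimum-weight solution of this equation. Each bit of $G$ is nonzero with probability at most $\varepsilon$, and $V$ is exact in degree $n$. By Lemma 1, $G+\hat G\in\operatorname{im}d$ with probability at least $1-\eta$.

On this event, choose any $\hat A$ such that

$$d\hat A=s,\qquad t+\hat G+f\hat A\in\operatorname{im}d.$$

The true $A$ is one solution. Any solution satisfies $d(A+\hat A)=0$ and $f(A+\hat A)\in\operatorname{im}d$, so $[A+\hat A]\in\mathcal N_L$. The decoder has therefore found the coset $\mathbf k_z+\mathcal N_L$.

Guessing uniformly within this coset gives $P^{\rm suc}\ge(1-2\eta)2^{-\chi_L}$. Let $h$ be the binary entropy. For $\eta\le1/2$, Fano's inequality gives

$$H(\mathbf k_z|\mathbf b)+H(\mathbf k_x|\mathbf a)\le\chi_L\log2+2h(\eta)+2\eta k\log2 .$$

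With (3), this proves (a). The finitely many sizes with $\eta>1/2$ are absorbed into $K$.

*Step 3: the classes in $\mathcal N_L$ are randomized.* Now let $\delta\le p\le1/2$. Generate the bit flips in the weak blocks by marking each physical qubit with probability $2p$ and flipping each marked qubit with probability $1/2$. Let $\Sigma$ be the marked set. Let $W$ be the set of weak outer qubits whose blocks contain no mark. By (9) and Lemma 1(i), all components of $W$ are small with probability at least $1-\eta$. Fix such a $\Sigma$.

Take $\kappa\in\mathcal N_L$. By (5) there is a pair $(A,B)$ with

$$[A]=\kappa,\qquad dA=0,\qquad fA+dB=0. \tag{10}$$

Adding an element of $\operatorname{im}M_0$ preserves (10). We claim that we can make $(A,B)$ vanish on $W$ in this way. By linear duality, it suffices to show that $(A,B)$ is orthogonal to every $z=(z_A,z_B)$ supported in $W$ that satisfies

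$$M_0^Tz=(d^Tz_A+f^Tz_B,\ d^Tz_B)=0 .$$

Consider this equation on the infinite lattice. Coexactness of $V$ in degree $n-1$ gives $z_B=d^Tw$. Then $d^T(z_A+f^Tw)=0$, and coexactness of $C$ gives $z_A+f^Tw=d^Tu$. Thus $\ker M_0^T$ consists of the vectors

$$z=(d^Tu+f^Tw,\ d^Tw).$$

By Lemma 1(iii), every torus solution supported in $W$ also has this form. Its inner product with $(A,B)$ is $u\cdot dA+w\cdot(fA+dB)=0$, which proves the claim.

The logical operator $(A,B,0)$ now acts only on blocks that contain a mark. Choosing one marked qubit in each of them gives a physical representative of $\kappa$ supported in $\Sigma$. Given $\Sigma$, adding this representative does not change the error distribution. The conditional law of $(\mathbf b,\mathbf k_z)$ is therefore invariant under $\mathbf k_z\mapsto\mathbf k_z+\kappa$, for every $\kappa\in\mathcal N_L$. Averaging over $\Sigma$, we obtain

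$$H(\mathbf k_z|\mathbf b)\ge(1-\eta)\chi_L\log2,\qquad P^{\rm suc}\le2^{-\chi_L}+\eta,$$

$$\tfrac12\sum_{\mathbf b,\mathbf k_z}\left|P_{\mathbf b,\mathbf k_z}-P_{\mathbf b,\mathbf k_z+\kappa}\right|\le\eta .$$

With $N_{\rm ph}=O(L^D)$ physical qubits, each logarithm in (4) is at most $N_{\rm ph}\log(1/\delta)$ in absolute value. Symmetrizing (4) under the shift by $\kappa$ gives $\langle\Delta F_\kappa\rangle\le\eta N_{\rm ph}\log(1/\delta)$. This proves (b).

Part (c) follows from (a) and (b) once we check that (4) diverges when $\chi_L=0$. In that case the event that the decoder outputs $\mathbf k_z$ has probability at least $1-\eta$ under $P_{\mathbf b,\mathbf k_z}$. It has probability at most $\eta$ under $P_{\mathbf b,\mathbf k_z+\kappa}$ for $\kappa\neq0$. For $\eta<1/2$, data processing gives $\langle\Delta F_\kappa\rangle\ge(1-2\eta)\log[(1-\eta)/\eta]$, which tends to infinity. ∎

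### C. Example: a decodable paramagnet in three dimensions

**Theorem 2.** For every rational $\delta\in(0,0.11)$ there is a translation-invariant CSS code on $\mathbb Z^3$, equal to the 3D toric code up to ancillas and a finite-depth local CNOT circuit, with the following properties.

(a) For $\delta\le p\le0.11$, we have $I_c\to3\log2$ along odd $L$ and $I_c\to0$ along even $L$. All three thresholds are at least $0.11$ along odd $L$ and at most $\delta$ along even $L$.

(b) The symmetry group of SM$_x$ is a single global $\mathbb Z_2$, and it is unbroken for $\delta\le p\le1/2$ and all $L$. Precisely, let $O_u$ and $O_v$ be products of spins within distance $w$ of the sites $u$ and $v$, with $O_u$ odd under the symmetry. Once $|u-v|$ exceeds a constant depending only on $w$,

$$\mathbb E\,\langle O_uO_v\rangle_E^2\le2^{1-|u-v|/8}. \tag{11}$$

*Proof.*

**Setup.** Take $D=3$ and $n=1$. Let $V^j=C^{j+1}\oplus C^{j+1}$, and define

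$$f(A)=(A\wedge e_1,\ A\wedge e_2).$$

Here $e_S\wedge e_i$ equals $e_{S\cup\{i\}}$ for $i\notin S$ and is zero otherwise. This is a chain map by (1). It is admissible because $C$ is exact in degree 2 and coexact in degree 1. We have $\rho=1$, so qubits are adjacent exactly when their sites are within distance 2. We use the code $Q(f,\delta)$, with independent generators for the inner codes.

**Symmetry.** By (6), $M_x(\sigma,\alpha)=0$ forces $\sigma$ to be constant and $\alpha=f\sigma$. The inner generators add no relations. The symmetry group is therefore $\mathbb Z_2$.

**Logical space.** Taking periods gives $[\omega_i\wedge e_j]=L\,[\omega_{ij}]$ for $i\ne j$. Hence

$$f_*\Big(\sum_i\kappa_i\omega_i\Big)=L\,\big(\kappa_2\omega_{12}+\kappa_3\omega_{13},\ \kappa_1\omega_{12}+\kappa_3\omega_{23}\big).$$

So $\chi_L=0$ for odd $L$ and $\chi_L=3$ for even $L$. Theorem 1 gives (a).

**SM$_x$.** Let $\tau^*$ be a uniformly random spin configuration, and put $\tilde E=E+H_x^T\tau^*$. By Bayes' rule, the law of $\tau^*$ given $\tilde E$ is the Gibbs measure with disorder $\tilde E$. This is a translate of the Gibbs measure with disorder $E$. For any product of spins $O$, it follows that

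$$\mathbb E\langle O\rangle_E^2=\mathbb E\big(\mathbb E[O(\tau^*)\,|\,\tilde E]\big)^2\le\mathbb E\big(\mathbb E[O(\tau^*)\,|\,\tilde E,\Sigma]\big)^2,$$

where $\Sigma$ is the marked set from Step 3. The last conditional expectation vanishes if some $\tau$, depending only on $\Sigma$, reverses $O$ and has $H_x^T\tau$ supported in $\Sigma$. Indeed, adding $(\tau,H_x^T\tau)$ to $(\tau^*,E)$ then preserves both the conditional law and $\tilde E$.

We construct such a $\tau$ for $O=O_uO_v$. Enlarge $W$ to $W'$ by adding all weak qubits within distance $w$ of $u$ or $v$. Let $X$ be the component of $W'$ at $u$. At most $O((w+1)^3)$ of its qubits lie outside $W$. For large $|u-v|$, Lemma 1(i) therefore gives $|X|<|u-v|/8$, except with probability at most $2^{1-|u-v|/8}$. In that case $X$ lifts to $\mathbb Z^3$ and contains no qubit within distance $w$ of $v$.

On $\mathbb Z^3$, let $\sigma=1$ everywhere, and let $\lambda_1,\lambda_2$ be the parities of the first two coordinates. Then $d\sigma=0$ and $d\lambda=f\sigma$. Keep these functions on the sites within distance 1 of $X$, set them to zero elsewhere, and take $\tau=(\sigma,d\lambda)$.

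This $\tau$ agrees with the global symmetry at the sites of $X$ and vanishes at the other sites of $W'$. It therefore reverses $O_u$ and fixes $O_v$. The outer error $M_x\tau$ vanishes on $W'$ and on all $G$ qubits. In each block where it acts, we flip inner spins to move its action onto a marked qubit. Those blocks lie outside $W'$, so this does not affect $O_u$ or $O_v$. This proves (11). ∎

The $G$ qubits carry two well-protected gauge fields. A twist of the Ising spins forces $L$ units of $\mathbb Z_2$ flux through these fields. The twist is thus visible exactly when $L$ is odd, even though the spins are disordered. This resembles the size dependence in Oshikawa's flux-insertion argument [25].

Theorem 2 is consistent with the inequalities between thresholds in Refs. [5, 10]. What fails is the further identification of $p_{\rm th}^{\rm rel}$ with the point where the SM model orders.

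### D. Mapping counter machines to chain maps

A two-counter machine has finitely many states and two counters $\mathbf c=(c_1,c_2)$ taking nonnegative integer values. Each state carries one of the three instructions in Table I. The machine starts in a state $s_0$ with both counters zero. We say that it *halts below $q$* if it halts and both counters stay at most $q-1$ throughout the run.

We use Minsky's theorem in the following form [26]: there is a fixed two-counter machine for which it is undecidable, given $j$, whether it halts when started with counters $(2^j,0)$.

Let $C'$ be the cubical complex in the variables $x_1,\dots,x_4$. Introduce a symbol $[s]$ for each state, a further symbol $[t_s]$ for each test instruction, and two symbols $[t],[t']$.

**Table I.** Relations associated with a machine. Here $i\in\{1,2\}$ and $N\ge1$.

| Instruction at state $s$ | Relations |
|---|---|
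| Add $N$ to $c_i$ and go to $s'$ | $y_{i+2}^N[s]+y_i^N[s']$ |
| If $c_i>0$, subtract 1 and go to $s'$; otherwise go to $s''$ | $y_i[s]+y_{i+2}[s']$ and $[s]+[s'']+y_{i+2}[t_s]$ |
| Halt | $[s]$ |

We add one starting relation,

$$e_{12}+[s_0]+y_3[t]+y_4[t']. \tag{12}$$

Define a local complex $U$ on $\mathbb Z^4$, concentrated in degrees 0, 1 and 2:

- $U^0$ is $C'^0$.
- $U^1$ is $C'^1$ together with one free generator for each relation.
- $U^2$ is $C'^2$ together with one free generator for each symbol.

The differential is (1) on $C'^0$ and $C'^1$, and it sends each new generator of $U^1$ to its relation. Let $g:C'\to U$ be the inclusion in degrees at most 2 and zero in higher degrees. This is a chain map.

**Lemma 2.** Let $L=q$ be a power of two, possibly 1. Then $g_*$ is injective in degrees 0 and 1. Its kernel in degree 2 is spanned by $\omega_{12}$ if the machine halts below $q$, and is zero otherwise.

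*Proof.* The two complexes have the same coboundaries in degrees 0 and 1, which gives the first claim. In degree 2, no relation involves $e_S$ for $S\ne\{1,2\}$. The corresponding periods therefore vanish on all coboundaries of $U_q$. It remains to decide when $\omega_{12}$ is a coboundary.

Since $x_i^q+1=y_i^q$, the coefficient ring is

$$\mathbb F_2[y_1,\dots,y_4]/(y_1^q,\dots,y_4^q).$$

It has a basis of monomials in the $y_i$ with exponents at most $q-1$. For $0\le c_1,c_2\le q-1$, define the *counter monomial*

$$\mu_{\mathbf c}=y_1^{c_1}\,y_2^{c_2}\,y_3^{\,q-1-c_1}\,y_4^{\,q-1-c_2}.$$

We have $1+x_i+\dots+x_i^{q-1}=y_i^{q-1}$, so $\omega_{12}=\mu_{\mathbf 0}e_{12}$. Moreover,

$$y_{i+2}\,\mu_{\mathbf c}=0\quad\Longleftrightarrow\quad c_i=0. \tag{13}$$

*Suppose the machine halts below $q$.* Write $\equiv$ for equality modulo coboundaries. Multiplying (12) by $\mu_{\mathbf 0}$ gives $\omega_{12}\equiv\mu_{\mathbf 0}[s_0]$.

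Each step $(s,\mathbf c)\to(\tilde s,\tilde{\mathbf c})$ of the run gives $\mu_{\mathbf c}[s]\equiv\mu_{\tilde{\mathbf c}}[\tilde s]$. For an addition, multiply its relation by $\mu_{\mathbf c}/y_{i+2}^N$. For a subtraction, multiply by $\mu_{\mathbf c}/y_i$. These are monomials because the counters stay in range. For the zero branch of a test, multiply by $\mu_{\mathbf c}$ and use (13). In the halting state, $\mu_{\mathbf c}[s]\equiv0$. Hence $\omega_{12}\equiv0$.

*Suppose the machine does not halt below $q$.* We construct an $\mathbb F_2$-linear functional $\phi$ on $U_q^2$ that vanishes on coboundaries and has $\phi(\omega_{12})=1$.

Call a configuration $(s,\mathbf c)$ with counters in range *live* if the machine started there does not halt below $q$. The initial configuration is live. Two configurations in range that are joined by a step are either both live or both not live.

For a basis monomial $\mu$, set $\phi(\mu[s])=1$ exactly when $\mu=\mu_{\mathbf c}$ with $(s,\mathbf c)$ live. Set $\phi(\mu e_S)=1$ exactly when $S=\{1,2\}$ and $\mu=\mu_{\mathbf 0}$. Values on the remaining symbols are zero unless assigned below.

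The $e_{12}$ component of a vector in $dC_q'^1$ lies in the ideal $(y_1,y_2)$, so $\phi$ vanishes on $dC_q'^1$. We now check $\mu$ times each relation, for every basis monomial $\mu$.

- *Addition.* The products $y_{i+2}^N\mu$ and $y_i^N\mu$ are counter monomials under the same condition. The exponents of $y_i$ and $y_{i+2}$ in $\mu$ must sum to $q-1-N$, and the other two exponents must sum to $q-1$. If this holds, the two terms describe consecutive configurations and have the same value. Otherwise both have value zero.
- *Subtraction.* The same argument applies with $N=1$ and the direction reversed.
- *Zero branch.* If $y_{i+2}\mu\ne0$, assign $\phi(y_{i+2}\mu[t_s])=\phi(\mu[s])+\phi(\mu[s''])$. Distinct $\mu$ give distinct monomials, and $[t_s]$ occurs in no other relation, so these assignments do not conflict. If $y_{i+2}\mu=0$, then either $\mu$ is not a counter monomial, or $\mu=\mu_{\mathbf c}$ with $c_i=0$. In both cases $\phi(\mu[s])=\phi(\mu[s''])$.
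- *Halt.* No configuration in a halting state is live.
- *Start.* Put $\beta=\phi(\mu e_{12})+\phi(\mu[s_0])$. If $y_3\mu\ne0$, assign $\phi(y_3\mu[t])=\beta$. If $y_3\mu=0$ and $y_4\mu\ne0$, assign $\phi(y_4\mu[t'])=\beta$. If both products vanish, then either $\mu=\mu_{\mathbf 0}$ and $\beta=1+1=0$, or $\mu$ is not a counter monomial and $\beta=0$.

Thus $\phi$ vanishes on all coboundaries, and $\omega_{12}$ is not one. ∎

### E. Uncomputability of the threshold

The complex $U$ need not have the exactness properties required by Theorem 1. Four more dimensions supply them.

**Theorem 3.** Fix a rational $\delta\in(0,0.11)$. There is an algorithm that takes a two-counter machine and outputs a translation-invariant CSS code on $\mathbb Z^8$, together with constants $K,\gamma>0$, such that the following hold.

(a) The code is the eight-dimensional toric code with $n=4$, up to ancillas and a finite-depth local CNOT circuit. It has 70 logical qubits and distance $\Theta(L^4)$.

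(b) Let $q(L)$ be the largest power of two dividing $L$. Put $\chi_L=1$ if the machine halts below $q(L)$, and $\chi_L=0$ otherwise. For all $L$ and all $\delta\le p\le0.11$,

$$\big|I_c-(70-\chi_L)\log2\big|\le Ke^{-\gamma L}. \tag{14}$$

(c) Let $L\to\infty$ through all integers, or through powers of two. All three thresholds are at least $0.11$ if the machine never halts, and at most $\delta$ if it halts.

Consequently, no algorithm distinguishes the two cases in (c). This remains true when the number of qubits per site and the stabilizer weights are bounded by constants depending only on $\delta$.

*Proof.* Write $C=C'\otimes C''$, where $C''$ is the cubical complex in $x_5,\dots,x_8$. For $i=5,6$, let $C^{(i)}$ be the quotient of $C$ in which every $e_S$ with $i\in S$ is set to zero, and let $\pi_i$ be the quotient map. The complex $C^{(i)}$ is a stack of seven-dimensional cubical complexes. Take $n=4$ and

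$$V=(U\otimes C'')\oplus C^{(5)}\oplus C^{(6)},\qquad f=(g\otimes1,\ \pi_5,\ \pi_6). \tag{15}$$

*The map is admissible.* Each stack is exact in degree 4 and coexact in degree 3. For the first summand, apply the Künneth formula on the infinite lattice. There $C''$ has cohomology only in degree 4, so

$$H^4(U\otimes C'')=H^0(U)\otimes H^4(C'').$$

This vanishes because a finitely supported constant function is zero. The transpose of $C''$ has homology only in degree 0, and $U$ lives in degrees at most 2. Hence the transpose of $U\otimes C''$ has no homology in degree 3.

*Only $q=q(L)$ matters.* We have $x^L+1=(x+1)^q\,\psi(x)$ with $\psi(1)=1$. The Chinese remainder theorem splits $R_L$ as $R_q\times R'$, and both complexes and the map $f$ split accordingly. The spaces $H^4(C_L)$ and $H^4(C_q)$ both have dimension 70, so the factor $R'$ contributes nothing to $H^4(C_L)$. Hence $\dim\mathcal N_L=\dim\mathcal N_q$.

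*The kernel for $L=q$.* The map $\pi_i$ sends $\omega_S$ to zero when $i\in S$. On cohomology it is injective on the span of the other $\omega_S$, because their periods remain defined on $C^{(i)}$. The common kernel of $\pi_{5*}$ and $\pi_{6*}$ is therefore spanned by the $\omega_S$ with $S\supseteq\{5,6\}$.

Such a set $S$ contains at most two of the indices $1,\dots,4$. By the Künneth formula on the torus, the first component of $f$ acts as $g_*\otimes1$, and only degrees at most 2 of $g_*$ are involved. Lemma 2 shows that $\mathcal N_q$ is spanned by $\omega_{1256}$ if the machine halts below $q$, and is zero otherwise.

The algorithm outputs $Q(f,\delta)$. Part (a) holds by construction, and (b) follows from Theorem 1. If the machine never halts, then $\chi_L=0$ for all $L$. If it halts, let $q_0$ be the least power of two exceeding every counter value in the run. Then $\chi_L=1$ exactly when $q_0$ divides $L$. Theorem 1(c) now gives (c).

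Finally, take Minsky's fixed machine and precede it with the instruction "add $2^j$ to $c_1$". Halting is undecidable for this family. Since $y_i^{2^j}=1+x_i^{2^j}$, the number of generators and of monomials in (15) does not depend on $j$. We may therefore use the same $\Delta$ and the same inner codes for every $j$. Only the range of some stabilizers changes. ∎

Theorem 3 also limits finite-size scaling. In the halting case, (14) gives $I_c\ge70\log2-Ke^{-\gamma L}$ at $p=0.11$ for every $L<q_0$, just as in the nonhalting case. The size $q_0$ at which a logical bit is first lost has no computable upper bound, since such a bound would decide halting. This is a decoding analogue of the size-driven transitions of Ref. [27].

## V. Conclusion

We have associated a topological CSS code with every admissible chain map out of the cubical complex. Under independent bit and phase flips at rates between $\delta$ and 11%, its coherent information is determined by the rank of the induced map on cohomology. In three dimensions this rank can depend on the parity of $L$, which separates the threshold from the ordering transition of the SM model. In eight dimensions it can record whether a machine halts. The finite-size formula of Ref. [10] therefore has a thermodynamic limit that no algorithm can evaluate in general.

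Our codes have large unit cells, and the results do not question the established thresholds of the standard toric and color codes. They show that equating the threshold with the ordering point needs hypotheses beyond locality, translation invariance and topological order. It would be useful to find such hypotheses in a checkable form. We also do not know whether thresholds are computable in two or three dimensions, or along odd sizes in any dimension.

## Appendix A: Details of the cluster estimates

We prove Lemma 1.

(i) In a graph of degree at most $\Delta$, at most $(e\Delta)^j$ connected sets of size $j$ contain a given vertex. Each has at least half its qubits in $Y$ with probability at most $2^j\varepsilon^{j/2}$. Since $2e\Delta\sqrt\varepsilon<1/2$, the sum over $j\ge s$ is at most $2^{1-s}$. A union bound over the $mL^D$ qubits gives the second statement.

(ii) Each row of $M$ meets at most one cluster. The indicator $1_X$ of any cluster $X$ of $v+\hat v$ therefore lies in $\ker M$. Minimality gives $|\hat v|\le|\hat v+1_X|$. Each qubit of $X$ belongs to exactly one of $v$ and $\hat v$, so at least half belong to $v$.

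(iii) As in (ii), each cluster separately lies in $\ker M$. Adjacent qubits are within distance $2\rho$, so a small cluster has diameter less than $L/4$. Its existence also implies $\rho<L/8$. The cluster and all rows that meet it therefore lift without overlap to $\mathbb Z^D$. The lifted vector lies in $\ker M=\operatorname{im}M'$. Reducing a preimage modulo $L$ and summing over clusters proves the claim. ∎

## Appendix B: Details of the inner code

This is the usual random CSS argument [1]. Let $\ell=2s+1$, and choose an invertible binary $\ell\times\ell$ matrix $\Gamma$ uniformly at random. Use the first $s$ rows of $\Gamma$ as $Z$ checks and the last $s$ rows of $(\Gamma^{-1})^T$ as $X$ checks. These checks commute and leave one logical qubit. In either sector, a fixed nonzero error has zero syndrome with probability at most $2^{-s}$.

The binary entropy in bits satisfies $h_2(0.11)=0.49991\ldots<1/2$. Choose $p'\in(0.11,1/2)$ with $h_2(p')<1/2$. At $p=0.11$, the average failure probability of minimum-weight decoding in either sector is at most

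$$\Pr\big(|E|>p'\ell\big)+2^{\ell h_2(p')-s}.$$

This tends to zero as $\ell\to\infty$, so some code has both failure probabilities at most $\varepsilon$. For any given code these probabilities are rational numbers that can be computed exactly. An exhaustive search therefore terminates.
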